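\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tox}{\to_X}

\begin{document}
\title{Dynamic Games with Almost Perfect Information:\\ A Short Proof of the He--Sun Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Sun proved that a dynamic game with almost perfect information has a subgame-perfect equilibrium if it satisfies their atomless reference measure condition and is continuous at infinity. In their model, action sets are compact, payoffs are bounded, and the data are continuous in actions and measurable in states. This paper gives a short proof that uses only Nash's theorem for finite games and textbook measure theory. Within the same model, and still under continuity at infinity, the proof also shows that (1) it suffices for the state transitions to be atomless and norm continuous in past actions, and (2) the equilibrium property then holds after every history, rather than almost every history.
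\end{abstract}

\tableofcontents

\section{Introduction}\label{sec-intro}

Subgame perfection is the basic solution concept for dynamic games in which past moves are observed. With finite action sets, its existence goes back to \citet{Selten1965} for a finite horizon, and to \citet{FL1983} for an infinite horizon with payoffs that are continuous at infinity.

Compact action sets are harder to handle, since equilibrium continuation payoffs need not depend continuously on earlier actions. Deterministic continuous games with perfect information still have equilibria \citep{Harris1985,HLRR1990}. Existence can fail once players move simultaneously \citep{HRR1995} or Nature takes part \citep{LM2003}. For continuous games, \citet{HRR1995} restored it by adding public randomization, and \citet{RR2002} gave a short proof of that result.

\citet[Theorem~1]{HS2015}, published as \citet[Theorem~3]{HS2020}, removed both public randomization and continuity in the states. Their condition is that Nature's moves have suitable densities with respect to atomless reference measures. Their argument, which also yields regularity of the equilibrium payoff correspondence, takes twenty-two lemmas and more than thirty pages in the 2015 version. It extends the theorem of \citet{SZ1990} on endogenous sharing rules to measurable families of games, uses a selection lemma of \citet{RR2002} and the measurable ``measurable choice'' theorem of \citet{Mertens2003}, and reaches the infinite horizon through compactness and continuity of the sets of feasible path distributions. \citet{BD2021} found a second route for continuous games with atomless moves by Nature: they start from the equilibria of \citet{HRR1995} and remove the correlation.

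We give a direct proof of the theorem of He and Sun that relies on none of these results. We make the action sets and the horizon finite, leave the states untouched, and solve the resulting games by backward induction.\footnote{\citet[Footnote~7]{HS2015} note that the usual approximation by finite games is not available in their model. Our approximating games have uncountably many states, and we only ever compare histories with identical states.} The cluster points of the equilibrium payoffs serve as continuation values. Two features keep the proof short.

First, a stage of play is described by a single object: the joint distribution of the actions, the state and the continuation value. One weak limit of such distributions deals at once with the refinement of the action sets, the perturbation of the history and the growth of the horizon (Lemma~\ref{lem-stage}). No theorem on discontinuous games and no topology on path distributions is needed.

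Second, among the distributions that support a given payoff, we choose one that maximizes a strictly convex function. Under this distribution the continuation value is a function of the actions and the state (Lemma~\ref{lem-split}). The ordinary measurable maximum theorem thus produces Borel strategies and eliminates public randomization in the same step. This replaces Mertens' theorem.

Several ingredients are borrowed. Discretizing actions and passing to the limit is the method of \citet{HLRR1990}, \citet{Borgers1991} and \citet{HRR1995}. Taking weak limits of mixed actions together with payoffs, and then punishing a null set of deviations, is due to \citet{SZ1990}; \citet{RR2002} use it in forward induction. Cluster points of approximate equilibrium payoffs are used for stochastic games by \citet{Solan1998} and \citet{MS2007},\footnote{See also \citet{MP2003} and \citet{Levy2015}. Results that assume a norm continuous law of motion do not apply directly here. If histories are taken as states, then the new state records the current actions, and norm continuity is lost.} and building strategies from self-generating payoff sets follows \citet{APS1990}. Lemma~\ref{lem-split} adapts the proof of Lyapunov's theorem by \citet{Lindenstrauss1966} to a purification problem of the type studied by \citet{DWW1951}. Locating extreme points with a strictly convex function is a standard device of Choquet theory \citep{Phelps2001}. Our contribution is to combine these ideas so that the intermediate theorems become unnecessary.

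Section~\ref{sec-model} states the model and the theorem. Section~\ref{sec-variations} records what else the proof gives. The proofs are in the Appendix.

\section{Model and main result}\label{sec-model}

The model is that of \citet[Section~2]{HS2015}. For a Polish space $W$, let $\cM(W)$ be the space of Borel probability measures on $W$ with the topology of weak convergence.

There are active players $i\in I=\{1,\ldots,n\}$ and Nature, who is player~$0$. Play starts from a point of $H_0=X_0\times S_0$, with $X_0$ compact metric and $S_0$ Polish. At each stage $t\ge1$, everyone observes the past. Then, simultaneously, player~$i$ chooses an action in a Polish space $X_{ti}$ and Nature draws a state in a Polish space $S_t$. Put $X_t=\prod_{i\in I}X_{ti}$, $X^t=\prod_{k=0}^tX_k$ and $S^t=\prod_{k=0}^tS_k$.

The feasible actions of player~$i$ are given by a Borel measurable correspondence $A_{ti}$ from $H_{t-1}$ to $X_{ti}$ with nonempty compact values.\footnote{For such correspondences, Borel measurability is equivalent to having a Borel graph \citep[Theorem~28.8]{Kechris1995}.} With $A_t=\prod_{i\in I}A_{ti}$, the histories up to stage~$t$ form the Borel set
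$$H_t=\{(h,x,s)\colon h\in H_{t-1},\ x\in A_t(h),\ s\in S_t\}\subseteq X^t\times S^t.$$
A \emph{play} is an infinite sequence whose initial segments are all histories, and $H_\infty$ is the set of plays. Nature follows Borel mappings $f_{t0}\colon H_{t-1}\to\cM(S_t)$. Payoffs are given by a Borel mapping $u=(u_1,\ldots,u_n)\colon H_\infty\to(0,\gamma]^n$, where $0<\gamma<\infty$.

For histories of the same length, or for plays, write $h^j\tox h$ if every $h^j$ has the same states as $h$, and each action coordinate of $h^j$ converges to that of $h$. The data are assumed to be \emph{sectionally continuous}: when $h^j\tox h$ in the relevant domain, $A_{ti}(h^j)\to A_{ti}(h)$ in the Hausdorff metric, $f_{t0}(h^j)\to f_{t0}(h)$ weakly, and $u(h^j)\to u(h)$. No continuity in the states is assumed.

Fix $\lambda_t\in\cM(S_t)$ for each $t\ge0$, and let $\lambda^t=\lambda_0\otimes\cdots\otimes\lambda_t$.

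\begin{assum}[Atomless Reference Measure (ARM)]
For each $t\ge1$, the measure $\lambda_t$ is atomless, and there is a Borel function $\varphi_{t0}\colon H_{t-1}\times S_t\to\bR_+$ such that
\begin{enumerate}
\item $\varphi_{t0}(h,\cdot)$ is a density of $f_{t0}(h)$ with respect to $\lambda_t$, for every $h\in H_{t-1}$;
\item $\varphi_{t0}(h^j,s)\to\varphi_{t0}(h,s)$ for every $s$ whenever $h^j\tox h$, and the functions $\varphi_{t0}(h,\cdot)$ have a common $\lambda_t$-integrable upper bound.
\end{enumerate}
\end{assum}

Let $\|\cdot\|$ be the maximum norm. For $T\ge1$, let $w^T$ be the supremum of $\|u(h_\infty)-u(h'_\infty)\|$ over all pairs of plays that agree up to stage $T-1$.

\begin{assum}[Continuity at Infinity]
$w^T\to0$ as $T\to\infty$.
\end{assum}

A strategy of player~$i$ is a sequence of Borel mappings $f_{ti}\colon H_{t-1}\to\cM(X_{ti})$, $t\ge1$, with $f_{ti}(h)$ concentrated on $A_{ti}(h)$ for every $h$. A strategy profile $f$ and a history $h_t$ determine a probability measure on $H_\infty$, called the \emph{path}: start from $h_t$ and, for each $T>t$, draw $(x_T,s_T)$ from the product of the measures $f_{Ti}(h_{T-1})$, $0\le i\le n$. The payoff in the subgame $h_t$ is the expectation of $u$ under the path.

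\begin{defn}[SPE]\label{defn-SPE}
A strategy profile is an equilibrium at $h_t$ if no player can raise his payoff in the subgame $h_t$ by switching to another strategy. It is a subgame-perfect equilibrium if, for every $t\ge0$ and $\lambda^t$-almost every $s^t$, it is an equilibrium at all $h_t\in H_t$ whose sequence of states is $s^t$.
\end{defn}

\begin{thm}[He and Sun]\label{thm-general}
Under the ARM condition and continuity at infinity, every dynamic game has a subgame-perfect equilibrium.
\end{thm}

\section{Variations of the main result}\label{sec-variations}

The proof gives two further results in the model of Section~\ref{sec-model}. We do not revisit the results of He and Sun on the regularity of the equilibrium payoff correspondence, or on transitions with a component that is only weakly continuous.

\subsection{Dynamic games without a reference measure}

We use the ARM condition only through the following consequence.

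\begin{assum}[Atomless and Norm Continuous Transitions (ANC)]
Stage $t$ satisfies ANC if $f_{t0}(h)$ is atomless for every $h\in H_{t-1}$, and $f_{t0}(h^j)\to f_{t0}(h)$ in the total variation norm $\|\cdot\|_{TV}$ whenever $h^j\tox h$.
\end{assum}

\begin{prop}\label{prop-every}
Suppose that a dynamic game is continuous at infinity and that every stage $t\ge1$ satisfies ANC. Then some strategy profile is an equilibrium at every history.
\end{prop}

\subsection{Dynamic games with partially perfect information}

Call $t$ a \emph{single-mover stage} if $S_t$ is a singleton and $A_{ti}$ is point valued for all but at most one $i\in I$.

\begin{prop}\label{prop-partial}
Suppose that a dynamic game is continuous at infinity and that every stage $t\ge1$ either satisfies ANC or is a single-mover stage. Then some strategy profile is an equilibrium at every history and prescribes pure actions at all single-mover stages.
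\end{prop}

This immediately gives a version of the pure-strategy result of \citet[Corollary~2]{HS2015} for games with perfect information.

\begin{coro}
If, in Proposition~\ref{prop-partial}, all $A_{ti}$ are point valued at the stages that satisfy ANC, then some pure strategy profile is an equilibrium at every history.
\end{coro}

\section{Appendix}\label{sec-appendix}

\subsection{Technical preparations}\label{subsec-math}

Throughout, $Y=[0,1]^n$. The first two lemmas are standard. Recall that $\cM(W)$ is compact and metrizable when $W$ is.

\begin{lem}\label{lem-borel}
Let $Z$ be a Borel subset of a Polish space, and $W$ a compact metric space.
\begin{enumerate}
\item Let $\Psi$ be a correspondence from $Z$ to $W$ with nonempty compact values and a Borel graph. Then $\Psi$ has a sequence of Borel selections whose values are dense in $\Psi(z)$ for every $z$. For any continuous $\theta\colon W\to\bR$, it has a Borel selection that maximizes $\theta$ on $\Psi(z)$ for every $z$.
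\item If $g\colon Z\times W\to\bR$ is bounded and Borel, then $(z,\mu)\mapsto\int g(z,w)\,\mu(\rmd w)$ is Borel on $Z\times\cM(W)$.
\item If $z\mapsto\mu_z\in\cM(W\times Y)$ is Borel, then there is a Borel $g\colon Z\times W\to Y$ such that $g(z,\cdot)$ is a version of $\E_{\mu_z}[y\mid w]$ for every $z$.
\end{enumerate}
\end{lem}

\begin{proof}
In (1), $\Psi$ is measurable by \citet[Theorem~28.8]{Kechris1995}. The two assertions are then the Castaing representation and the measurable maximum theorem \citep[Corollary~18.15 and Theorem~18.19]{AB2006}. Part (2) is \citet[Theorem~17.25]{Kechris1995}.

For (3), take successively finer finite Borel partitions of $W$ that generate its Borel $\sigma$-algebra. If $P$ is the cell of the $m$-th partition containing $w$, let $g_m(z,w)=\int_{P\times Y}y\,\rmd\mu_z/\mu_z(P\times Y)$, with $0/0=0$. These functions are Borel. By martingale convergence, their coordinatewise upper limit has the required property.
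\end{proof}

When part (2) is applied to a function defined on a Borel subset of $Z\times W$, the function is extended by zero.

\begin{lem}\label{lem-marginal}
Let $W$ and $S$ be compact metric spaces. Suppose that $\mu^j\to\mu$ in $\cM(W\times S)$, and that all $\mu^j$ have the same marginal $\nu$ on $S$. If $g\colon W\times S\to\bR$ is bounded, Borel, and continuous in $w$, then $\int g\,\rmd\mu^j\to\int g\,\rmd\mu$.
\end{lem}

\begin{proof}
The mapping $s\mapsto g(\cdot,s)$ into the separable Banach space $C(W)$ is bounded and Borel. Approximate it in $L^1(\nu)$ by a simple function, and then approximate the indicators involved by continuous functions. For any $\epsilon>0$, this gives a continuous $g'$ on $W\times S$ with $\int\max_w|g(w,s)-g'(w,s)|\,\nu(\rmd s)<\epsilon$. Since $\mu$ also has marginal $\nu$, replacing $g$ by $g'$ changes each integral by less than $\epsilon$. For $g'$ the convergence holds by definition.
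\end{proof}

The next lemma is where atomlessness enters. We regard the coordinates $x,s,y$ as random variables.

\begin{lem}\label{lem-split}
Let $X$ be a compact metric space and $S=[0,1]$. Let $\mu\in\cM(X\times S\times Y)$ have marginal $\alpha\otimes\nu$ on $X\times S$, with $\nu$ atomless. Suppose that $y$ is not $\mu$-almost surely equal to $\E_\mu[y\mid x,s]$. Then $\mu=\frac12(\mu^++\mu^-)$ for two distinct probability measures $\mu^\pm$ that have marginal $\alpha\otimes\nu$ and satisfy $\E_{\mu^\pm}[y\mid x]=\E_\mu[y\mid x]$ $\alpha$-almost surely.
\end{lem}

\begin{proof}
Expectations are taken under $\mu$. Choose $i$ such that $e=y_i-\E[y_i\mid x,s]$ is not almost surely zero; we may take $|e|\le1$. Let $c(x,s)\in\bR^n$ be a bounded Borel version of $\E[ey\mid x,s]$. Its $i$-th coordinate is $\E[e^2\mid x,s]$. So we may take $c_i\ge0$, and the set $D=\{c_i>0\}$ has measure $\delta=(\alpha\otimes\nu)(D)>0$.

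Fix an integer $N>n/\delta$, divide $S$ into intervals $J_1,\ldots,J_N$ of $\nu$-measure $1/N$, and put
$$c^l(x)=\int_{J_l}c(x,s)\,\nu(\rmd s)\in\bR^n.$$
Let $C$ be the Borel set of those $x$ for which more than $n$ of the vectors $c^l(x)$ are nonzero. If $c^l(x)=0$, then the section $D_x$ meets $J_l$ in a $\nu$-null set. Hence $\nu(D_x)\le n/N<\delta$ for $x\notin C$, and Fubini's theorem gives $\alpha(C)>0$.

For $x\in C$, the nonzero vectors $c^l(x)$ are linearly dependent. Thus there is a unit vector $b(x)\in\bR^N$ such that $\sum_lb_l(x)c^l(x)=0$, and $b_l(x)=0$ whenever $c^l(x)=0$. By Lemma~\ref{lem-borel}~(1), $b$ can be taken Borel. Set $b=0$ outside $C$, and let
$$\zeta=e\sum_{l=1}^Nb_l(x)1_{J_l}(s).$$
Then $|\zeta|\le1$, $\E[\zeta\mid x,s]=0$, and $\E[1_{J_l}(s)\zeta y\mid x]=b_l(x)c^l(x)$. Summing the last identity over $l$ gives $\E[\zeta y\mid x]=0$. The same identity shows that $\zeta$ is not almost surely zero, since its right side is nonzero for some $l$ at each $x\in C$. The measures with densities $1\pm\zeta$ with respect to $\mu$ are as required.
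\end{proof}

\subsection{Proofs of Theorem~\ref{thm-general} and Proposition~\ref{prop-every}}\label{subsec-main}

Under ARM, $f_{t0}(h)$ is atomless because $\lambda_t$ is. If $h^j\tox h$, then $\varphi_{t0}(h^j,\cdot)\to\varphi_{t0}(h,\cdot)$ in $L^1(\lambda_t)$ by dominated convergence. So ARM implies ANC at every stage, and it suffices to prove Proposition~\ref{prop-every}.

We make three normalizations. Rescale $u$ so that it takes values in $Y$. Embed each $X_{ti}$ homeomorphically as a Borel subset of the Hilbert cube, and replace it by the cube; this makes $X_{ti}$ compact without changing the feasible actions, histories or strategies. Finally, each $S_t$ with $t\ge1$ carries an atomless probability, so it is uncountable and Borel isomorphic to $[0,1]$. Under ANC only its Borel structure matters, and we take $S_t=[0,1]$.\footnote{See \citet[Theorems~4.14 and 15.6]{Kechris1995} for the embedding and the isomorphism.} For $h,h'\in X^t\times S^t$, let $\rho(h,h')$ be the largest distance between corresponding action coordinates.

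\subsubsection{Backward induction}

By Lemma~\ref{lem-borel}~(1), fix Borel selections $a^1_{ti},a^2_{ti},\ldots$ of $A_{ti}$ whose values are dense in each $A_{ti}(h)$. For $k\ge1$, let $A^k_{ti}(h)=\{a^1_{ti}(h),\ldots,a^M_{ti}(h)\}$, where $M$ is the least integer such that every point of $A_{ti}(h)$ is at distance at most $1/k$ from this set. The number $M$ is Borel in $h$, since it is enough to test the points $a^m_{ti}(h)$. Sectional continuity of $A_{ti}$ gives the following property:
\begin{equation}\label{eq-dense}
\text{if $h^j\tox h$ and $k_j\to\infty$, then each $a\in A_{ti}(h)$ is a limit of points $a^j\in A^{k_j}_{ti}(h^j)$.}
\end{equation}
Let $X_0^k$ be a finite $1/k$-net in $X_0$. Put $A^k_t=\prod_{i\in I}A^k_{ti}$ and
$$H^k_0=X^k_0\times S_0,\qquad H^k_t=\{(h,x,s)\colon h\in H^k_{t-1},\ x\in A^k_t(h),\ s\in S_t\}.$$
The set $H^k_t\subseteq H_t$ is Borel, and its section at each $s^t$ is finite and nonempty.

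We define Borel functions $v^k_t\colon H^k_t\to Y$ for $t=k,k-1,\ldots,0$. Let $v^k_k(h)$ be the payoff of the play that continues $h$ with the actions $a^1_{Ti}$ and the state $0$ at all stages $T>k$. Given $v^k_t$ and $h\in H^k_{t-1}$, consider the finite game with action sets $A^k_{ti}(h)$ and payoff function
$$x\mapsto\int v^k_t(h,x,s)\,f_{t0}(\rmd s\mid h).$$
By \citet{Nash1951}, its mixed equilibria, viewed as product measures, form a nonempty compact subset of $\cM(X_t)$. The equilibrium correspondence has a Borel graph by Lemma~\ref{lem-borel}~(2), because the deviations to be tested are the $a^m_{ti}(h)$ with $m\le M$. Let $\alpha^k_t(h)$ be a Borel selection, and let $v^k_{t-1}(h)$ be its payoff vector.

For $h\in H_t$, we now collect the cluster points of these payoffs:
$$Q_t(h)=\Big\{\lim_jv^{k_j}_t(h^j)\colon k_j\to\infty,\ h^j\in H^{k_j}_t,\ h^j\tox h,\text{ and the limit exists}\Big\}.$$
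There is an equivalent description. For integers $K>t$, $h\in X^t\times S^t$ and $y\in Y$, let
$$d^K_t(h,y)=\inf\big\{\rho(h,h')+\|y-v^k_t(h')\|\colon k\ge K,\ h'\in H^k_t\text{ has the same states as }h\big\}.$$
Then, for $h\in H_t$,
\begin{equation}\label{eq-zero}
y\in Q_t(h)\quad\Longleftrightarrow\quad d^K_t(h,y)=0\text{ for all }K>t.
\end{equation}
The function $d^K_t$ is bounded, and it is Lipschitz in the actions and $y$ jointly. It is also Borel. Indeed, Lemma~\ref{lem-borel}~(1) enumerates the finite sections of $H^k_t$ by a sequence of Borel functions of $s^t$, so $d^K_t$ is an infimum of countably many Borel functions.

\begin{lem}\label{lem-Q}
Let $t\ge0$.
\begin{enumerate}
\item $Q_t$ has nonempty compact values and a Borel graph. If $h^j\tox h$, $y^j\in Q_t(h^j)$ and $y^j\to y$, then $y\in Q_t(h)$.
\item If $y\in Q_t(h)$ and the play $h_\infty$ extends $h$, then $\|y-u(h_\infty)\|\le w^{t+1}$.
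\end{enumerate}
\end{lem}

\begin{proof}
(1) By (\ref{eq-dense}) and induction on $t$, for each $h\in H_t$ there are $h^k\in H^k_t$ with $h^k\tox h$. As $Y$ is compact, $Q_t(h)$ is nonempty. The other claims follow from (\ref{eq-zero}).

(2) Write $y=\lim_jv^{k_j}_t(h^j)$ as in the definition of $Q_t$. Extend $h^j$ to a play $h^j_\infty$ by using, at each later stage, the state of $h_\infty$ and feasible actions nearest to those of $h_\infty$. Sectional continuity of the action sets, applied stage by stage, gives $h^j_\infty\tox h_\infty$. Hence $u(h^j_\infty)\to u(h_\infty)$. By construction, $v^{k_j}_t(h^j)$ is an average of payoffs of plays that extend $h^j$. Thus $\|v^{k_j}_t(h^j)-u(h^j_\infty)\|\le w^{t+1}$, and we let $j\to\infty$.
\end{proof}

\subsubsection{Forward induction}

Fix $t\ge1$. In this part we write $X=X_t$, $S=S_t$ and $\nu_h=f_{t0}(h)$, and $x_i$ denotes the action of player~$i$ in $x\in X$. For a Borel function $q\colon H_t\to Y$, a history $h\in H_{t-1}$, an action $a\in A_{ti}(h)$ and a measure $\alpha\in\cM(A_t(h))$, let
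$$U_i(q;h,a,\alpha)=\iint q_i\big(h,(a,x_{-i}),s\big)\,\nu_h(\rmd s)\,\alpha(\rmd x).$$
This is the payoff of player~$i$ from the action $a$ when the continuation value is $q$. It is Borel in $(h,a,\alpha)$ by Lemma~\ref{lem-borel}~(2). Let $r^i$ be a Borel selection of $Q_t$ that minimizes the $i$-th coordinate. It will be used to punish player~$i$.

For $h\in H_{t-1}$ and $v\in Y$, let $\Phi(h,v)$ be the set of those $\mu\in\cM(X\times S\times Y)$ under which the following hold, where $\alpha$ denotes the distribution of $x$:
\begin{enumerate}
\item[(a)] $x_1,\ldots,x_n,s$ are independent, $s$ has distribution $\nu_h$, and $\alpha(A_t(h))=1$;
\item[(b)] $y\in Q_t(h,x,s)$ almost surely;
\item[(c)] $\E_\mu[y_i\mid x_i]=v_i$ almost surely, for every $i\in I$;
\item[(d)] $U_i(r^i;h,a,\alpha)\le v_i$ for every $i\in I$ and $a\in A_{ti}(h)$.
\end{enumerate}
In words, the actions that player~$i$ uses earn $v_i$, and no action earns more if it is punished. For now, the continuation value $y$ may be random given $(x,s)$.

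\begin{lem}\label{lem-stage}
The correspondence $\Phi$ has compact values and a Borel graph. If $v\in Q_{t-1}(h)$, then $\Phi(h,v)$ is nonempty.
\end{lem}

\begin{proof}
Step 1. We show that the conditions are Borel in $(h,v,\mu)$ and closed in $\mu$. For (a), this holds because marginals and products of measures are continuous operations, $\nu_h$ is Borel in $h$, and $A_t$ has closed values and a Borel graph. Now restrict attention to triples that satisfy (a). The remaining conditions can be written as follows.
\begin{itemize}
\item By (\ref{eq-zero}), (b) says that $\int d^K_t((h,x,s),y)\,\rmd\mu=0$ for all $K>t$. This is closed in $\mu$ by Lemma~\ref{lem-marginal}, with $W=X\times Y$.
\item Condition (c) says that $\int\psi(x_i)(y_i-v_i)\,\rmd\mu=0$ for all $i$ and all $\psi$ in a countable dense subset of $C(X_{ti})$. This is closed in $\mu$.
\item By Lemma~\ref{lem-Q}~(1), $r^i_i(h,x,s)$ is lower semicontinuous in $x\in A_t(h)$. By Fatou's lemma, so is its integral with respect to $\nu_h$. Hence $U_i(r^i;h,a,\alpha)$ is lower semicontinuous in $\alpha$, and also in $a$. So (d) is closed in $\mu$, and it need only be checked at the points $a=a^m_{ti}(h)$.
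\end{itemize}
In each case we have countably many conditions, and they are Borel by Lemma~\ref{lem-borel}~(2).

\medskip
Step 2. Let $v\in Q_{t-1}(h)$. Choose $k_j\to\infty$ with $k_j\ge t$, and $h^j\in H^{k_j}_{t-1}$, such that $h^j\tox h$ and $v^{k_j}_{t-1}(h^j)\to v$. For a probability $\pi$ on $A^{k_j}_t(h^j)$, let $L^j(\pi)$ be the distribution of
$$\big(x,\,s,\,v^{k_j}_t(h^j,x,s)\big)\quad\text{when $(x,s)$ has distribution }\pi\otimes\nu_h.$$
Note that the state is drawn from $\nu_h$ for every $j$.

\emph{Claim. Let $\pi^j$ be product probabilities on $A^{k_j}_t(h^j)$ that converge to $\pi$. Then every cluster point $\mu$ of the sequence $L^j(\pi^j)$ satisfies (a) and (b), and has marginal $\pi$ on $X$.}

The marginal of $\mu$ on $X\times S$ is $\pi\otimes\nu_h$, and $\pi$ is a product measure. Since $A_t(h^j)\to A_t(h)$, we have $\pi(A_t(h))=1$. This gives (a). Next, fix $K>t$. When $k_j\ge K$, we may take $h'=(h^j,x,s)$ in the definition of $d^K_t$, which yields
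$$\int d^K_t((h,x,s),y)\,\rmd L^j(\pi^j)\le\rho(h^j,h)\to0.$$
By Lemma~\ref{lem-marginal}, the integral with respect to $\mu$ is zero. This gives (b) and proves the claim.

\medskip
Step 3. Let $\alpha^j=\alpha^{k_j}_t(h^j)$. After passing to a subsequence, $\alpha^j\to\alpha$ and $L^j(\alpha^j)\to\mu$. We show that $\mu\in\Phi(h,v)$. The claim gives (a) and (b). By ANC,
$$\epsilon_j=\|v^{k_j}_{t-1}(h^j)-v\|+\|\nu_{h^j}-\nu_h\|_{TV}\to0.$$
Now $\alpha^j$ is an equilibrium of the finite game at $h^j$, with payoff $v^{k_j}_{t-1}(h^j)$. So, when the state is drawn from $\nu_h$ instead of $\nu_{h^j}$, every action in $A^{k_j}_{ti}(h^j)$ gives player~$i$ at most $v_i+\epsilon_j$, and every action that he uses gives at least $v_i-\epsilon_j$. It follows that
$$\Big|\int\psi(x_i)(y_i-v_i)\,\rmd L^j(\alpha^j)\Big|\le\epsilon_j\max|\psi|\qquad\text{for all }\psi\in C(X_{ti}).$$
Letting $j\to\infty$ gives (c).

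For (d), let $a\in A_{ti}(h)$, and choose $a^j\to a$ as in (\ref{eq-dense}). Let $\pi^j=\delta_{a^j}\otimes\alpha^j_{-i}$, where $\delta_{a^j}$ is the point mass at $a^j$. Then $\int y_i\,\rmd L^j(\pi^j)\le v_i+\epsilon_j$. Let $\mu'$ be a cluster point of $L^j(\pi^j)$. By the claim, $\mu'$ satisfies (b) and has marginal $\delta_a\otimes\alpha_{-i}\otimes\nu_h$ on $X\times S$. Therefore
\[v_i\ge\int y_i\,\rmd\mu'\ge\int r^i_i(h,x,s)\,\rmd\mu'=U_i(r^i;h,a,\alpha).\qedhere\]
\end{proof}

\begin{prop}\label{prop-forward}
For each Borel selection $q_{t-1}$ of $Q_{t-1}$, there are a Borel selection $q_t$ of $Q_t$ and Borel mappings $f_{ti}\colon H_{t-1}\to\cM(X_{ti})$ with the following properties, where $f_t(h)=\otimes_{i\in I}f_{ti}(h)$. For every $h\in H_{t-1}$ and $i\in I$, the measure $f_{ti}(h)$ is concentrated on $A_{ti}(h)$, and
\begin{equation}\label{eq-step}
U_i(q_t;h,a,f_t(h))\le q_{t-1,i}(h)\qquad\text{for all }a\in A_{ti}(h),
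\end{equation}
with equality for $f_{ti}(h)$-almost all $a$.
\end{prop}

\begin{proof}
Step 1. We choose the mixed actions and the continuation values on the path. Let $\{\psi_m\}$ be dense in the unit ball of $C(X\times S\times Y)$. The function
$$\theta(\mu)=\sum_{m\ge1}2^{-m}\Big(\int\psi_m\,\rmd\mu\Big)^2$$
is continuous and strictly convex on $\cM(X\times S\times Y)$. By Lemmas~\ref{lem-stage} and \ref{lem-borel}~(1), there is a Borel mapping $h\mapsto\mu_h$ such that $\mu_h$ maximizes $\theta$ on $\Phi(h,q_{t-1}(h))$. Let $f_{ti}(h)$ be the distribution of $x_i$ under $\mu_h$. By Lemma~\ref{lem-borel}~(3), there is a Borel $g\colon H_t\to Y$ such that $g(h,\cdot,\cdot)$ is a version of $\E_{\mu_h}[y\mid x,s]$ for every $h$.

For every $h$, we have $y=g(h,x,s)$ $\mu_h$-almost surely. Otherwise, Lemma~\ref{lem-split} writes $\mu_h$ as the midpoint of distinct measures $\mu^\pm$. They satisfy (a) and (d) because the marginal on $X\times S$ is unchanged, (b) because $\mu^\pm\le2\mu_h$, and (c) because $\E[y\mid x]$ is unchanged. By strict convexity, one of them has a larger value of $\theta$ than $\mu_h$, a contradiction.

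Redefine $g$ to be $r^1$ on the Borel set where $g(h,x,s)\notin Q_t(h,x,s)$. By (b), for every $h$ this changes $g(h,\cdot,\cdot)$ only on a $\mu_h$-null set. Now $g$ is a Borel selection of $Q_t$, and (a) and (c) give
\begin{equation}\label{eq-indifferent}
U_i(g;h,a,f_t(h))=q_{t-1,i}(h)\qquad\text{for $f_{ti}(h)$-almost all }a.
\end{equation}

\medskip
Step 2. We punish the profitable deviations. Let
$$B_i(h)=\{a\in A_{ti}(h)\colon U_i(g;h,a,f_t(h))>q_{t-1,i}(h)\}.$$
The graph of $B_i$ is Borel, and $B_i(h)$ is $f_{ti}(h)$-null by (\ref{eq-indifferent}). Define a Borel selection of $Q_t$ by
$$q_t(h,x,s)=\begin{cases}
r^i(h,x,s)&\text{if $i$ is the least index with }x_i\in B_i(h);\\
g(h,x,s)&\text{if there is no such index.}
\end{cases}$$
Fix $h$, $i$ and $a\in A_{ti}(h)$. Under $f_t(h)$, almost surely no player $l\ne i$ chooses an action in $B_l(h)$. If $a\in B_i(h)$, the left side of (\ref{eq-step}) is therefore $U_i(r^i;h,a,f_t(h))$, which is at most $q_{t-1,i}(h)$ by (d). If $a\notin B_i(h)$, it is $U_i(g;h,a,f_t(h))$, which is at most $q_{t-1,i}(h)$ by the definition of $B_i$. Equality for almost all $a$ follows from (\ref{eq-indifferent}).
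\end{proof}

\subsubsection{Infinite horizon payoffs}

Start from any Borel selection $q_0$ of $Q_0$, and apply Proposition~\ref{prop-forward} for $t=1,2,\ldots$. This produces a strategy profile $f$ and Borel selections $q_t$ of $Q_t$ for all $t$.

Fix any history $h_t\in H_t$ and any player $i$. Let $\tau$ be the path of $f$ in the subgame $h_t$, and let $\tau'$ be the path when player~$i$ switches to an arbitrary strategy. By (\ref{eq-step}), the process $\{q_{T,i}(h_T)\}_{T\ge t}$ is a supermartingale under $\tau'$ and a martingale under $\tau$. Thus, for all $T\ge t$,
$$\int q_{T,i}(h_T)\,\rmd\tau'\le q_{t,i}(h_t)=\int q_{T,i}(h_T)\,\rmd\tau.$$
By Lemma~\ref{lem-Q}~(2), $|q_{T,i}(h_T)-u_i(h_\infty)|\le w^{T+1}$ along every play $h_\infty$. Letting $T\to\infty$, we obtain
$$\int u_i\,\rmd\tau'\le q_{t,i}(h_t)=\int u_i\,\rmd\tau.$$
Hence $f$ is an equilibrium at every history. This proves Proposition~\ref{prop-every} and Theorem~\ref{thm-general}.\qed

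\subsection{Proof of Proposition~\ref{prop-partial}}

We follow Subsection~\ref{subsec-main}, with changes only at the single-mover stages. At such a stage $t$, take $S_t=\{0\}$. Norm continuity of $f_{t0}$ is then trivial.

In the backward induction, each finite game at stage $t$ has at most one player with a choice. Its pure equilibria therefore form a nonempty finite set. Since the point masses form a closed set of measures, the correspondence of pure equilibria has a Borel graph, and we select $\alpha^k_t(h)$ from it.

In the proof of Lemma~\ref{lem-stage}, which does not use atomlessness, the measures $L^j(\alpha^j)$ are now point masses, and so is their limit. Hence the lemma remains true if $\Phi(h,v)$ is restricted to point masses. In Step~1 of the proof of Proposition~\ref{prop-forward}, select $\mu_h$ from this restricted correspondence. Then each $f_{ti}(h)$ is pure, and $y=g(h,x,s)$ holds $\mu_h$-almost surely without appeal to Lemma~\ref{lem-split}. The rest of the proof is unchanged.\qed

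\end{document}
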